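# Learning to Search Globally: The Price of a Covering Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of learning to search are local: the learned policy competes with the reference policy and with its own one-step deviations. Suppose the reference is poor but visits the states that matter. How many roll-ins and roll-outs does it take to find the *best* policy in an arbitrary class $\Pi$?

We determine the answer up to polynomial factors. With depth $T$, states of $b$ bits and coverage $C$, it is $\min\{|\Pi|,\ b\,T^{\log_2 C}\}$. The upper bound needs no realizability or completeness assumption. The factor $b$ is necessary even if the reference covers every policy within a factor of 3, so resets and coverage do not suffice for agnostic policy search in unrestricted state spaces. We also prove an unconditional exponential gap between this rate and every reduction to cost-sensitive classification.

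## 1 Introduction

A learning to search (L2S) algorithm gathers data by:

1. rolling in to a state, possibly with a reference policy, or *teacher*;
2. returning to that state to try several continuations;
3. rolling each continuation out and recording its loss.

Searn (Daumé III et al., 2009), DAgger (Ross et al., 2011) and AggreVaTe (Ross & Bagnell, 2014) aim to match the teacher. LOLS (Chang et al., 2015) also controls regret to one-step deviations, which lets it improve on a poor teacher. Chang et al. further show that local search from an arbitrary policy can take exponentially long.

A poor teacher may still be a good explorer. If it visits the states that the candidate policies visit, CPI (Kakade & Langford, 2002) and PSDP (Bagnell et al., 2003) find a globally near-optimal policy. They require, however, that the policy class be closed under policy improvement. Supervised learning needs no such assumption to compete with a class. This raises the question: *what does it cost to find the best policy in an arbitrary class, given a teacher that covers it?*

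The closest work is by Krishnamurthy, Li and Sekhari (2025). They prove an exponential lower bound when the learner can start from an exploratory distribution but cannot revisit states, and Gene Li (2026) extends this to classes containing an optimal policy. When states can also be revisited, as in L2S, Krishnamurthy et al. give a polynomial algorithm. It applies to Block MDPs, which have few latent states, under a one-step coverage condition. Their results leave general search spaces unresolved. Other guarantees assume a class containing the optimal value function (Mhammedi et al., 2024), or bound the *spanning capacity* of $\Pi$, a worst case over all dynamics (Jia et al., 2023; Gaoyuan Li et al., 2026).

Our main result, Corollary 1, is that the cost in general search spaces is

$$\min\{|\Pi|,\ b\,T^{\log_2 C}\}$$

up to polynomial factors, where $b$ is the number of bits in a state. One construction shows that both factors are necessary and that they multiply. It also gives an exponential lower bound for large state spaces under constant all-policy concentrability.

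The algorithm attaining this rate, given in Section 2, consults the policies at states it never visits. Section 3 shows that this cannot be avoided. On some problems it needs polynomially many roll-outs, while every reduction to cost-sensitive classification needs exponentially many steps.

To our knowledge the characterization, the lower bounds and the separation are new. The upper bound counts queries, and the algorithm is not computationally efficient.

## 2 Learning to Search with a Covering Teacher

A search problem has a finite set of states $S$ divided into layers $S_1,\dots,S_T$, with $T\ge2$. We write $b=\log|S|$, where $\log$ has base 2. There are $K$ actions. A trajectory starts at a random state of $S_1$, and action $a$ at $s\in S_t$ leads to $s'\in S_{t+1}$ with probability $P(s'\mid s,a)$. The last action incurs a loss $\ell(s,a)\in[0,1]$.

For a policy $\pi$, let $P^\pi(s'\mid s)$ be the probability of reaching $s'$ from a state $s$ in any earlier layer. Let $V^\pi(s)$ be the expected loss from $s$, $J(\pi)$ the expected loss from the start, and $d^t_\pi$ the state distribution in layer $t$. The teacher $\pi^{\rm ref}$ is a possibly randomized Markov policy, and $\mu_t=d^t_{\pi^{\rm ref}}$.

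The learner knows $S$ and a finite class $\Pi$ of deterministic policies. It does not know the start distribution, transitions or losses. A *query* draws a start state, takes an action at a previously seen state, or asks for the teacher's action there. The learned policy is then tested from a fresh start, with no further queries. Our algorithm returns a member of $\Pi$. Our lower bounds allow any randomized, history-dependent policy.

**Definition 1.** The teacher *$C$-covers* $\Pi$ if, for all $t<t'$ and $s'\in S_{t'}$,

$$\sum_{s\in S_t}\mu_t(s)\,\max_{\pi\in\Pi}P^\pi(s'\mid s)\ \le\ C\mu_{t'}(s').\tag{1}$$

This is ordinary concentrability for *handoff policies*, which roll in with the teacher, look at the state reached, and choose a member of $\Pi$ to roll out. It therefore follows from the standard *all-policy concentrability* condition, that $d^t_\pi\le C\mu_t$ for every policy. It says nothing about the teacher's loss. The learner is given $C\ge1$.

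For example, let the state consist of an arbitrary process that actions do not affect, together with the previous action. The uniformly random teacher $K$-covers every class, although it follows any given policy with probability only $K^{-T}$.

We allow random transitions, whereas Chang et al. use deterministic ones. In the deterministic case, (1) implies that $\Pi$ reaches at most $C$ states per layer from an average start, and one can simply expand them all.

Our algorithm fixes a state $s$ and treats $V^\pi(s)$ as a function of the *policy*. It learns this function by regression over the following hypotheses. Let $W=\lceil 8C\rceil$ and $\Lambda=2|S|$.

**Definition 2.** A *formula of depth 0* is a function $\pi\mapsto v_{\pi(s)}$, with $s\in S$ and $v\in[0,1]^K$. A *formula of depth $j+1$* is a function

$$\pi\mapsto\frac{\Lambda}{W}\sum_{w=1}^W\alpha_w f_w(\pi)f'_w(\pi),$$

where $\alpha_w\in[0,1]$ and $f_w,f'_w$ have depth $j$.

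The regression class $\mathcal G$ consists of the functions $\min\{1,\frac1r\sum_{i=1}^r f_i\}$. Here each $f_i$ has depth $\lceil\log T\rceil$, and its coefficients $v_a,\alpha_w$ are multiples of $1/B$, where $B=4Tr\Lambda^{2T}$. The learner can construct $\mathcal G$ without any queries. The parameters $r,n_0,n_1,n_2,\gamma$ are set in Section 4.1.

> **Algorithm 1: Globally Optimal Learning to Search (GOLS)**
>
> **Fit**$(s,\Gamma)$. If $s\in S_T$, query all $K$ losses and return $\pi\mapsto\ell(s,\pi(s))$. Otherwise draw $\pi_1,\dots,\pi_{n_2}$ independently and uniformly from $\Gamma$. Roll each out from $s$, obtaining losses $Y_i$. Return a $g\in\mathcal G$ minimizing $\sum_i(g(\pi_i)-Y_i)^2$.
>
> Set $\Gamma=\Pi$. For $\lfloor\log|\Pi|\rfloor+1$ rounds, or until $\Gamma$ is empty:
>
> 1. Run $n_0$ independent trials. In each trial:
>    - For each $t<T$, roll in with the teacher to $s_t\sim\mu_t$ and set $g_t=\text{Fit}(s_t,\Gamma)$.
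>    - For each $t<T$ and action $a$, draw $n_1$ successors of $(s_t,a)$. Call Fit on each, and let $\bar g_{t,a}$ be the average result.
>    - Record $X(\pi)=g_1(\pi)$ and $Z(\pi)=\sum_{t<T}|g_t(\pi)-\bar g_{t,\pi(s_t)}(\pi)|$ for all $\pi\in\Gamma$.
> 2. For each $\pi$ whose average $Z(\pi)$ is at most $3\gamma$, set $\hat J(\pi)$ to its average $X(\pi)$ and remove it from $\Gamma$.
>
> Return a policy minimizing $\hat J$.

The regression is accurate only for a typical member of $\Gamma$. The statistic $Z$ identifies policies on which it can be trusted, without rolling them out. Each round certifies at least half of the remaining policies.

## 3 Theoretical Analysis

Table 1 summarizes the results. A *black-box* learner is not given $\Pi$. Instead, for the price of one query, it may name any state and learn the action of every policy there. This suffices to solve any cost-sensitive classification problem on the named states. Searn, DAgger, AggreVaTe, LOLS, CPI and PSDP, viewed as reductions, are all black-box learners.

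| The teacher covers | Black-box learner | Learner given $\Pi$ |
|---|---|---|
| Handoffs that ignore the state | $2^{\Omega(T)}$ | $2^{\Omega(\sqrt T)}$ |
| All handoffs (Definition 1) | $2^{\Omega(T)}$ | $b\,T^{\log C}$, tight |
| All policies | $2^{\Omega(T)}$ | at most $b\,T^{\log C}$, tight for constant $C$ |

*Table 1. Queries needed for a large class, up to polynomial factors. The exponential entries hold with $C=3$ and $b=O(T)$.*

### 3.1 Two Choices That Fail

**Reducing to classification fails.** This is so even when the teacher covers every policy and the class contains a perfect one.

**Theorem 1.** *For all large $T$ there is a distribution over search problems and classes with $K=3$, $b=O(T)$, $|\Pi|\le1.2^T$, all-policy concentrability 3 and $\min_{\pi\in\Pi}J(\pi)=0$, on which every black-box learner with expected loss at most $1/2$ needs $\Omega(1.2^T/T^2)$ queries.*

Given $\Pi$, GOLS solves the same problems with $\mathrm{poly}(T)$ queries. Golowich et al. (2024) separate reinforcement learning from supervised learning through the difficulty of exploration. In Theorem 1, uniformly random actions already explore.

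**Covering one policy at a time fails.** One might hope to move the maximum in (1) outside the sum, so that the handoff cannot depend on the state.

**Theorem 2.** *For all large $T$ there are a known class $\Pi$ and a distribution over search problems with $K=6$, $b=O(\sqrt T\log T)$, $\log|\Pi|=O(\sqrt T)$, $\min_{\pi\in\Pi}J(\pi)=0$ and*

$$\max_{\pi\in\Pi}\sum_{s\in S_t}\mu_t(s)P^\pi(s'\mid s)\le3\mu_{t'}(s')\qquad(t<t',\ s'\in S_{t'}),$$

*on which every learner with expected loss at most $1/2$ needs $2^{\Omega(\sqrt T)}$ queries.*

### 3.2 Global Guarantees

**Theorem 3.** *Suppose the teacher $C$-covers $\Pi$, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 has $|\hat J(\pi)-J(\pi)|\le\epsilon/2$ for every $\pi\in\Pi$. Its output then satisfies $J(\hat\pi)\le\min_{\pi\in\Pi}J(\pi)+\epsilon$. The number of queries is at most*

$$b\,T^{\log C}\cdot\mathrm{poly}\big(T,K,C,1/\epsilon,\log(2|\Pi|/\delta)\big).$$

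We note three consequences.

1. If any policy in $\Pi$ beats the teacher by more than $\epsilon$, the learned policy beats the teacher.
2. For constant $C$ the bound is polynomial, with no further assumption on the dynamics or the class. Trajectory trees (Kearns et al., 1999) use about $K^T$ queries on the same problems.
3. The proof uses only (1) and the fact that $\mu_1$ is the start distribution. Any reset distributions with these properties can replace the teacher.

### 3.3 Hardness of global optimality

The factors $b$ and $T^{\log C}$ enter Theorem 3 through the size of $\mathcal G$. We now show that they belong to the problem. For classes up to roughly that size, nothing is much better than trying the policies one at a time.

**Theorem 4.** *Let $T\ge4$ and $k=\lfloor\log T\rfloor-1$. Take positive integers $m$, $N\le1.2^T$ and $n_\Pi\le Nm^k$. There are a known class of $n_\Pi$ policies, with $K=3m$ and $b=O(N+m\log T)$, and a distribution over search problems such that:*

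1. *some policy in $\Pi$ has zero loss;*
2. *the teacher $3m$-covers $\Pi$, and for $m=1$ it has all-policy concentrability 3;*
3. *every learner making at most $n_\Pi/(10L)-1$ queries has expected loss above $1/2$, where $L=\lceil T\log(3mn_\Pi T)\rceil+10$.*

Taking $m=1$ and $n_\Pi=N=\lfloor1.2^T\rfloor$ rules out any bound of the form $\mathrm{poly}(T,K,C,\log|\Pi|)$ under all-policy concentrability. All our lower bounds also hold if the learner may act from states it has never seen. They persist if the teacher chooses its last action optimally, and so has zero loss.

**Corollary 1.** *Let $Q^*$ be the least number of queries sufficient for $\epsilon=\delta=1/4$ on all problems with depth $T$, $K$ actions, at most $2^b$ states, at most $n_\Pi\ge2$ policies and a $C$-covering teacher. There is an absolute constant $c_0$ such that, whenever $T\ge4$, $K\ge C\ge3$ and $c_0C\log T\le b\le1.2^T$,*

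$$Q^*=\min\{n_\Pi,\ b\,T^{\log C}\}$$

*up to factors polynomial in $T$, $K$ and $\log n_\Pi$.*

Some exponential cap on $b$ is needed, since the cost of trajectory trees does not depend on $b$.

Under all-policy concentrability, our bounds match for constant $C$. We do not know whether $T^{\log C}$ remains necessary under that stronger assumption when $C$ grows. The lower bounds also do not apply under the still stronger one-step condition of Krishnamurthy et al. (2025).

## 4 Proofs of Main Results

### 4.1 Proof of Theorem 3

The proof combines the midpoint recursion of Savitch (1970) with Maurey's sampling argument (Pisier, 1981). Checking Bellman residuals by revisiting a state appears in Mhammedi et al. (2024). Krishnamurthy et al. (2025) use roll-outs of a few test policies to infer the values of others.

Set

$$\gamma=\frac{\epsilon}{10C},\qquad \eta=\frac{\gamma}{4CT},\qquad r=\Big\lceil\frac{12C}{\eta^2}\Big\rceil,$$

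$$n_0=\Big\lceil\frac{T^2}{\gamma^2}\ln\frac{4|\Pi|(1+\log|\Pi|)}{\delta}\Big\rceil,\qquad n_1=\Big\lceil\frac{T^2}{\gamma^2}\Big\rceil,\qquad n_2=\Big\lceil\frac{2\ln|\mathcal G|}{\eta^4}\Big\rceil.$$

Add a layer $S_{T+1}=\{\bot\}$, with $P(\bot\mid s,a)=\ell(s,a)$ and $\mu_{T+1}(\bot)=1$. Then $P^\pi(\bot\mid s)=V^\pi(s)$. Write $R(s,s')=\max_{\pi\in\Pi}P^\pi(s'\mid s)$. Condition (1) reads $\mu_tR\le C\mu_{t'}$ entrywise. It also holds for $t'=T+1$, because $R\le1$.

**Lemma 1.** *Let $t<t'\le T+1$ with $t'-t\le2^j$. There is a nonnegative matrix $U$ on $S_t\times S_{t'}$ with $\mu_tU\le2C\mu_{t'}$ and the following property. For each $(s,s')$, some random formula $F$ of depth $j$ satisfies, for all $\pi\in\Pi$,*

$$\mathbb E F(\pi)=P^\pi(s'\mid s),\qquad \mathbb E F(\pi)^2\le P^\pi(s'\mid s)\,U(s,s').$$

*Proof.* Every formula is also a formula of any greater depth: take $\alpha_w=1/\Lambda$ and $f'_w\equiv1$. So for $t'=t+1$ we may use $F(\pi)=P(s'\mid s,\pi(s))$ and $U=R$.

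Otherwise, choose an intermediate layer within $2^{j-1}$ steps of both $t$ and $t'$. Induction gives matrices $U_1,U_2$ for the two parts. Their product $H=U_1U_2$ satisfies $\mu_tH\le4C^2\mu_{t'}$.

Fix $(s,s')$. Choose a distribution $q$ on the intermediate layer with

$$q(y)\ge1/\Lambda,\qquad 2H(s,s')\,q(y)\ge U_1(s,y)U_2(y,s').$$

An equal mixture of the uniform distribution and the one proportional to $U_1(s,y)U_2(y,s')$ works. If $H(s,s')=0$, the uniform distribution works.

Draw $y\sim q$. Independently draw the formulas $F_1$ for $(s,y)$ and $F_2$ for $(y,s')$. Then $F_1(\pi)F_2(\pi)/q(y)$ has mean $\sum_yP^\pi(y\mid s)P^\pi(s'\mid y)=P^\pi(s'\mid s)$. Its second moment is at most

$$\sum_yP^\pi(y\mid s)P^\pi(s'\mid y)\frac{U_1(s,y)U_2(y,s')}{q(y)}\le2H(s,s')P^\pi(s'\mid s).$$

Let $F$ be the average of $W$ independent copies. It is a formula of depth $j$, with coefficients $1/(\Lambda q(y))\le1$, and

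$$\mathbb EF(\pi)^2\le P^\pi(s'\mid s)^2+\frac2WH(s,s')P^\pi(s'\mid s).$$

We may thus take $U=R+2H/W$. It satisfies $\mu_tU\le(C+8C^2/W)\mu_{t'}\le2C\mu_{t'}$. ∎

**Lemma 2.** *Fix a nonempty $\Gamma\subseteq\Pi$ and $t\le T$. Draw $s\sim\mu_t$, $g=\mathrm{Fit}(s,\Gamma)$ and an independent uniform $\pi\in\Gamma$. Then $\mathbb E|g(\pi)-V^\pi(s)|\le\eta$.*

*Proof.* Fit is exact for $t=T$. For $t<T$, fix $s$ and apply Lemma 1 with $s'=\bot$. The average of $r$ independent formulas estimates each $V^\pi(s)$ with mean squared error at most $U(s,\bot)/r$. Some realization attains this bound on average over $\pi\in\Gamma$.

Rounding its coefficients changes it by at most $1/r$ (Appendix A), and truncating at 1 can only reduce the error. Hence some $g^*\in\mathcal G$ has

$$\mathbb E_\pi(g^*(\pi)-V^\pi(s))^2\le2U(s,\bot)/r+2/r^2.$$

A roll-out of $\pi$ from $s$ has mean loss $V^\pi(s)$. The squared-loss risk of $g$ therefore equals $\mathbb E_\pi(g(\pi)-V^\pi(s))^2$ plus a constant. By Hoeffding's maximal inequality, the expected risk of the empirical minimizer exceeds that of $g^*$ by at most $\sqrt{\ln|\mathcal G|/(2n_2)}\le\eta^2/2$.

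Averaging over $s\sim\mu_t$ bounds the mean squared error by $4C/r+2/r^2+\eta^2/2\le\eta^2$. Jensen's inequality finishes the proof. ∎

Now condition on the set $\Gamma$ at the start of a round. Let $f(s,\pi)=\mathbb E[\mathrm{Fit}(s,\Gamma)(\pi)]$ and $\zeta(\pi)=\mathbb EZ(\pi)$.

**Small $\zeta(\pi)$ certifies the estimate.** For $s$ before the last layer, define

$$\Delta(s,\pi)=f(s,\pi)-\sum_{s'}P(s'\mid s,\pi(s))f(s',\pi).$$

Jensen's inequality gives $\sum_{t<T}\mathbb E_{s\sim\mu_t}|\Delta(s,\pi)|\le\zeta(\pi)$. Condition (1), applied from the first layer, gives $d^t_\pi\le C\mu_t$. Since Fit is exact in layer $T$, telescoping along $\pi$ yields

$$|\mathbb EX(\pi)-J(\pi)|=\Big|\sum_{t<T}\mathbb E_{s\sim d^t_\pi}\Delta(s,\pi)\Big|\le C\zeta(\pi).\tag{2}$$

**Most policies have small $\zeta(\pi)$.** Let $s'_i$ be the sampled successors of $(s_t,\pi(s_t))$, and let $g'_i$ be their fits. The $t$-th term of $Z(\pi)$ is at most

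$$|g_t(\pi)-V^\pi(s_t)|+\frac1{n_1}\sum_i|g'_i(\pi)-V^\pi(s'_i)|+\Big|\frac1{n_1}\sum_iV^\pi(s'_i)-V^\pi(s_t)\Big|.$$

For each $\pi$, the law of $s'_i$ is at most $C\mu_{t+1}$, by (1). For uniform $\pi\in\Gamma$, Lemma 2 bounds the first two expectations by $\eta$ and $C\eta$. The third is at most $1/(2\sqrt{n_1})$. Summing over $t$, the average of $\zeta$ over $\Gamma$ is at most $\gamma$. So at least half of $\Gamma$ has $\zeta(\pi)\le2\gamma$.

**Combining the rounds.** By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every sample average of $X$ and $Z$, in every round, is within $\gamma$ of its expectation. Each round then removes at least half of $\Gamma$, so $\Gamma$ ends empty. A removed policy has $\zeta(\pi)\le4\gamma$, and (2) gives

$$|\hat J(\pi)-J(\pi)|\le\gamma+4C\gamma\le\epsilon/2.$$

Each round makes $O(n_0TKn_1)$ calls to Fit. Each call costs $O(Tn_2+K)$ queries, including the roll-in. The total is linear in $\ln|\mathcal G|$, which Appendix A bounds by $b\,T^{\log C}$ times a polynomial. ∎

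### 4.2 The lower bound construction

All three lower bounds use one construction. Each policy carries a hidden color, which its own actions preserve and other actions scramble. Along the way it adds one entry of a hidden table to that color. The rule for looking up the entry differs between the theorems.

We hide states by random renaming, as in Sekhari et al. (2021) and Krishnamurthy et al. (2025). The color exchange in Step 2 below is a Kempe chain (Kempe, 1879).

**Readers.** Let $e_0,\dots,e_D$ be the standard basis of $\mathbb F_3^{1+D}$. A *reader* with length $h$, $m$ commands and $D$ addresses has three parts.

- A register $u_t$ in a finite set $\mathcal U$, initially uniform. At each step $t<h$, a command updates it by a Markov kernel that preserves the uniform distribution. For $t\ge h$ it does not change.
- Vectors $\phi_t(u)\in\mathrm{span}(e_1,\dots,e_D)$, which are zero for $t>h$.
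- For each address $i\in[D]$, a fixed command sequence under which $\sum_t\phi_t(u_t)=e_i$ always holds.

Fix a reader with $h\le T/2$, an integer $N\le1.2^T$ and a nonempty set $I\subseteq[N]\times[D]$. Put $M=100(|I|T)^2$.

**Dynamics.** A state in layer $t$ is a tuple $(z,u,p^-,a^-,p)$, with $z,p^-,p\in[M]$, $u\in\mathcal U$ and $a^-\in\mathbb F_3$. The start state is uniform. An action consists of a command and a *move* $a\in\mathbb F_3$. It leads to $(z,u',p,a,p')$, where $u'$ is the updated register and $p'$ is fresh and uniform.

The learner sees only the *name* of a tuple, given by an independent random bijection for each layer. Thus $b=O(\log(|\mathcal U||I|T))$. The teacher acts uniformly at random, so every $\mu_t$ is uniform.

**Policies and losses.** Draw the following tables independently and uniformly:

- vectors $x^{z,j}\in\mathbb F_3^{1+D}$, for $z\in[M]$ and $j\in[N]$;
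- permutations $\psi^j_{t,p}$ of $\mathbb F_3$, for $t<T$, $p\in[M]$ and $j\in[N]$;
- targets $\theta_p\in\mathbb F_3$, for $p\in[M]$.

Set $\psi^j_{T,p}(a)=a-\theta_p$. A state $s$ in layer $t$ has *colors* and *labels*

$$c^j(s)=\langle x^{z,j},\phi_t(u)\rangle+\begin{cases}\langle x^{z,j},e_0\rangle&t=1,\\ \psi^j_{t-1,p^-}(a^-)&t>1,\end{cases}\qquad\lambda^j(s)=(\psi^j_{t,p})^{-1}(c^j(s)).$$

The loss is $\mathbf 1[a\ne\theta_p]$. For $(j,i)\in I$, the policy $\pi_{j,i}$ issues the commands of address $i$ and makes the move $\lambda^j(s)$. This move passes color $j$ on to the next state. The policy's final color is therefore $\langle x^{z,j},e_0+e_i\rangle$, and its loss is zero exactly when this color is zero.

Call this distribution the *null*. To *plant* $(j,i)$, condition on $\langle x^{z,j},e_0+e_i\rangle=0$ for all $z$. Then $J(\pi_{j,i})=0$.

**Coverage.** Let $\pi$ be any policy with a fixed command sequence. Let $\pi^\circ$ use the same commands with uniformly random moves. The joint law of all coordinates other than $a^-$ does not depend on the moves. Under $\pi^\circ$, the coordinate $a^-$ is uniform and independent of the rest. Hence

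$$P^\pi(s'\mid s)\le3P^{\pi^\circ}(s'\mid s),\qquad \mu_tP^{\pi^\circ}=\mu_{t'}.\tag{3}$$

**Lemma 3.** *Plant a uniform $(j,i)\in I$, and let $L=\lceil T\log(3m|I|T)\rceil+10$. Every black-box learner making $Q\le|I|/(10L)-1$ queries has expected loss above $1/2$.*

*Proof.* We give the learner extra power. It may act from any state it names. All $N$ labels are revealed at every state it names or receives, including during the test. During training, states in the last layer also reveal $\theta_p$. The learner can then simulate the teacher, or a teacher with an optimal last action.

**Step 1: passing to a forest.** Reveal the naming lazily. A tuple shown for the first time receives a uniform unused name. If the learner uses a new name, its tuple must be uniform among the unnamed tuples of that layer. We generate this tuple by privately running the teacher from a fresh start, retrying if the result already has a name.

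Call each start draw a *root*, and each start draw or transition a *node*. A *collision* occurs if two roots draw the same $z$, or two nodes in one layer draw the same $p$. A retry requires a collision. Without retries, training and testing create at most $n=(Q+1)T\le|I|T$ nodes. A collision thus has probability at most $n^2/M\le0.01$.

Until the first collision, the interaction can be coupled with an *ideal* one. There, every root draws its own vectors $x^j$, every node draws its own permutations or target, and every state shown receives a new name. We analyze the ideal interaction.

Generate in advance a forest with $n$ roots, in which each node before layer $T$ has $n$ children for each action. Every request uses the next unused root or child. The forest has at most $(3mn)^T$ leaves.

**Step 2: most labels do not depend on $x$.** We generate the permutations from auxiliary randomness independent of the vectors $x$. Let $\omega$ comprise this randomness, the registers, the targets, the coins used for names and the learner's coins.

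For a node $v$ before layer $h$, draw a uniform label $\lambda^j_v$ and a uniform sign $\sigma^j_v=\pm1$. Set

$$\psi^j_v(a)=c^j_v+\sigma^j_v(a-\lambda^j_v).\tag{4}$$

The six choices give the six permutations of $\mathbb F_3$, whatever $c^j_v$ is, and the resulting label is $\lambda^j_v$. For a node $w$ in layer $h$, it follows that

$$c^j_w=\langle x^j,\Phi_w\rangle+o^j_w.\tag{5}$$

Here $x^j$ belongs to the root of $w$, while $\Phi_w$ and $o^j_w$ depend only on $\omega$.

In layers $h,\dots,T-1$, draw independent uniform permutations $\tilde\psi^j_v$. Define *shadow colors* $\tilde c^j$ as follows. They are 0 in layer $h$, and a child of $v$ reached by move $a$ has shadow color $\tilde\psi^j_v(a)$. For $\kappa\in\{1,2\}$, call $v$ *$(j,\kappa)$-live* if all these shadow colors on the path from layer $h$ to $v$ lie in $\{0,\kappa\}$. Call $v$ *$j$-live* if this holds for some $\kappa$. Liveness depends only on $\omega$.

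Let $w$ be the ancestor of $v$ in layer $h$, and put $\kappa=c^j_w$. If $\kappa=0$, set $\psi^j_v=\tilde\psi^j_v$, so that true and shadow colors agree. Otherwise let $\tau$ exchange 0 and $\kappa$, and set

$$\psi^j_v=\begin{cases}\tau\circ\tilde\psi^j_v&\text{if $v$ is $(j,\kappa)$-live},\\ \tilde\psi^j_v&\text{otherwise}.\end{cases}$$

This choice is determined before $\tilde\psi^j_v$ is drawn. The true permutations are therefore independent and uniform given $x$, as required.

By induction down the tree, the true color is $\tau(\tilde c^j_v)$ at $(j,\kappa)$-live nodes and $\tilde c^j_v$ elsewhere. The one case to check is a live parent with a child that is not live. That child's shadow color lies outside $\{0,\kappa\}$, so $\tau$ fixes it.

In every case, the label of a non-leaf is $(\tilde\psi^j_v)^{-1}(\tilde c^j_v)$. The label of a leaf that is not $j$-live is $\tilde c^j_v+\theta_v$. So all observations are functions of $\omega$, except label $j$ at a $j$-live leaf. That label is determined by $\omega$ and the single linear form in (5).

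**Step 3: each leaf is live for few indices.** Along a fixed path, the shadow colors after layer $h$ are independent and uniform. A fixed leaf is thus $j$-live with probability at most $2(2/3)^{T/2}$, independently over $j$.

Let $Y$ count the indices $j$ for which it is live. Since $N\le(3/2)^{T/2}$, we have $\mathbb E2^Y\le e^2$. By Markov's inequality and a union bound, some leaf has $Y\ge L$ with probability at most

$$(3mn)^Te^22^{-L}\le e^2/1024<0.01.$$

Call $\omega$ *good* if there is no such leaf. The bound covers the whole forest, so it applies however the learner chooses its paths.

**Step 4: few planted policies are exposed.** Fix a good $\omega$. Each query, and the test, shows at most one new leaf. The entire interaction, including the test loss, is therefore determined by the values of at most $(Q+1)L\le|I|/10$ adaptively chosen linear forms. Each form involves one vector $x^j$ at one root.

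Fix an outcome, meaning a sequence of these values. Call $(j,i)$ *exposed* if, at some root, $e_0+e_i$ lies in the span of the forms applied to $x^j$. The vectors $e_0+e_i$ are linearly independent, so at most $|I|/10$ pairs are exposed.

Suppose $(j,i)$ is not exposed. Under the null, the values $\langle x^j,e_0+e_i\rangle$ at all roots are then independent of the values of the queried forms. Planting $(j,i)$ leaves the probability of this outcome unchanged. Summing over outcomes and averaging over $(j,i)$ and $\omega$ gives

$$\Pr\nolimits_{\rm planted}[\text{loss}=1]\ \ge\ \Pr\nolimits_{\rm null}[\text{loss}=1]-0.1-0.01.$$

**Step 5: the null loss is $2/3$.** For this calculation, use representation (4) in all layers before $T$. The test has a new root. Its coordinates $\langle x^j,e_0\rangle$ are uniform, mutually independent, and independent of everything seen before the last layer. Each is added to the corresponding final color. The final labels $c^j+\theta$ are therefore uniform whatever the history and the target $\theta$ are. The final move misses $\theta$ with probability $2/3$.

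Allowing for collisions, the expected loss is at least $2/3-0.12>1/2$. ∎

**Making the class known.** Append a vector in $\mathbb F_3^N$ to each state name. The environment always attaches the true labels, and the transitions and losses ignore the attached vector. Let $\pi_{j,i}$ read its move from coordinate $j$.

Now $S$ and $\Pi$ are fixed in advance. States with false labels are never reached, so coverage is unchanged. Any learner for this problem can be simulated by the strengthened black-box learner above. Lemma 3 therefore holds for learners given $\Pi$, at a cost of $N\log3$ more bits per state.

### 4.3 Proof of Theorem 1

Use the trivial reader, with $h=m=D=|\mathcal U|=1$ and $\phi_1=e_1$. Let $N=\lfloor1.2^T\rfloor$ and $I=[N]\times\{1\}$, and do not append the labels. Then $b=O(T)$ and $L=O(T^2)$.

With only one command, $\pi^\circ$ is the teacher for every policy $\pi$. So (3) gives all-policy concentrability 3, and Lemma 3 gives the lower bound. ∎

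### 4.4 Proof of Theorem 4

This reader nests the self-correction of linear functions (Blum et al., 1993). Let $h=2^k$. The register consists of vectors $u^1,\dots,u^k\in\mathbb F_3^m$, and the addresses are $i\in[m]^k$. Write $\mathbf e_1,\dots,\mathbf e_m$ for the standard basis of $\mathbb F_3^m$, and identify $e_i$ with $\mathbf e_{i_1}\otimes\cdots\otimes\mathbf e_{i_k}$.

For $t\le h$, let $\beta_1,\dots,\beta_k$ be the binary digits of $t-1$, least significant first. Set

$$\phi_t(u)=\bigotimes_{l=1}^k(-1)^{1-\beta_l}u^l.$$

For $t<h$, let $l(t)$ be the least $l$ with $\beta_l=0$. Command $y\in[m]$ adds $\mathbf e_y$ to $u^{l(t)}$ and redraws $u^1,\dots,u^{l(t)-1}$ uniformly. Address $i$ issues command $i_{l(t)}$.

**The reader is correct.** Consider a block of $2^l$ layers on which $\beta_{l+1},\dots,\beta_k$ are constant. The vectors $u^{l+1},\dots,u^k$ are constant there too. We claim that the product of the first $l$ factors of $\phi_t$ sums over the block to $\mathbf e_{i_1}\otimes\cdots\otimes\mathbf e_{i_l}$.

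This is trivial for $l=0$. By induction, the first $l-1$ factors contribute $\mathbf e_{i_1}\otimes\cdots\otimes\mathbf e_{i_{l-1}}$ in each half of the block. The $l$-th factor is $-u^l$ in the first half and $u^l+\mathbf e_{i_l}$ in the second. Adding the halves proves the claim, and $l=k$ gives $\sum_t\phi_t(u_t)=e_i$.

**The teacher covers the class.** Fix layers $t<t'$. If the register is not updated between them, then $P^{\pi^\circ}=P^{\pi^{\rm ref}}$. Otherwise, let $l$ be the largest value of $l(\cdot)$ among the updates. It occurs only once, since two steps that set digit $l$ are separated by a step that sets a higher digit.

Under any fixed commands, the vectors above $l$ are unchanged, and those below $l$ end up independent and uniform. The vector $u^l$ gains $\mathbf e_y$, where $y$ is the command at that one step. The teacher issues the same command there with probability $1/m$. Thus $P^{\pi^\circ}\le mP^{\pi^{\rm ref}}$, and (3) gives

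$$\max_{\pi\in\Pi}P^\pi(s'\mid s)\le3m\,P^{\pi^{\rm ref}}(s'\mid s).$$

Averaging over $s\sim\mu_t$ proves (1) with $C=3m$. For $m=1$ the argument applies to every policy.

Choose any $I$ of size $n_\Pi$, make the class known and apply Lemma 3. The number of bits per state is $O(N+km+\log(n_\Pi T))=O(N+m\log T)$. ∎

### 4.5 Proof of Theorem 2

This reader interpolates along a line, as in Beaver and Feigenbaum (1990). Let $q=\lfloor\sqrt{T-2}/2\rfloor$. Take a field $\mathbb F$ of characteristic 3 with $q+1\le|\mathbb F|\le3(q+1)$, and an $\mathbb F_3$-linear map $\chi:\mathbb F\to\mathbb F_3$ with $\chi(1)=1$.

Fix distinct $\xi_0=0,\xi_1,\dots,\xi_q\in\mathbb F$. Lagrange interpolation gives weights $w_l$ such that $\sum_lw_lf(\xi_l)$ is the coefficient of $\xi^q$ in any polynomial $f$ of degree at most $q$.

The register lies in $\mathbb F^{2q}$, the addresses are the $q$-element subsets of $[2q]$, and the commands are 0 and 1. The reader makes $q$ sweeps of $2q$ steps, so $h=2q^2+1\le T/2$. At step $\nu$ of sweep $l$, command $y$ adds $(\xi_l-\xi_{l-1})y$ to coordinate $\nu$. Address $i$ issues $y=\mathbf 1[\nu\in i]$. After $l$ sweeps, its register has moved from $u$ to $u+\xi_l\mathbf 1_i$.

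At layer $t=1+2ql$, for $0\le l\le q$, let coordinate $i'$ of $\phi_t(u)$ be $\chi(w_l\prod_{\nu\in i'}u_\nu)$. At all other layers let $\phi_t=0$. The coefficient of $\xi^q$ in

$$\prod_{\nu\in i'}\big(u_\nu+\xi\,\mathbf 1[\nu\in i]\big)$$

is $\mathbf 1[i'=i]$. Hence $\sum_t\phi_t(u_t)=e_i$.

Take $N=1$ and all $\binom{2q}{q}\ge2^q$ addresses, and make the class known. Then $b=O(\sqrt T\log T)$. Equation (3) gives the stated coverage, and Lemma 3 gives the lower bound. ∎

### 4.6 Proof of Corollary 1

Evaluating each policy separately costs $O(n_\Pi T\log n_\Pi)$ queries. Together with Theorem 3 and $C\le K$, this gives the upper bound.

For the lower bound, apply Theorem 4 with $m=\lfloor C/3\rfloor$, $N=\lfloor b/c\rfloor$ and a class of size $\min\{n_\Pi,Nm^k\}$. For suitable constants $c$ and $c_0$, there are at most $2^b$ states and $N\ge b/(2c)$. Any extra actions duplicate existing ones. Since $m\ge C/6$ and $\log T-2\le k\le\log T$,

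$$m^k\ \ge\ \frac{C^{\log T-2}}{6^{\log T}}\ \ge\ \frac{T^{\log C}}{C^2T^3}.$$

A learner achieving $\epsilon=\delta=1/4$ has expected loss at most $1/2$ on these problems. Hence $Q^*+1>\min\{n_\Pi,Nm^k\}/(10L)$. Choosing between two policies takes at least one query, so $2Q^*\ge Q^*+1$ and the bound follows. ∎

## Appendix A: Details of the regression class

**Rounding.** Dividing a formula of depth $j$ by $\Lambda^{2^j-1}$ removes every factor $\Lambda$ from Definition 2. The normalized formula and all its subformulas take values in $[0,1]$.

Round every coefficient down to a multiple of $1/B$. Let $E_j$ be the largest resulting change in a normalized formula of depth $j$. Then $E_0\le1/B$ and $E_{j+1}\le2E_j+1/B$, so $E_j\le2^{j+1}/B$. For $j=\lceil\log T\rceil$ we have $2^j\le2T$. The original formula therefore changes by at most $4T\Lambda^{2T}/B=1/r$.

**Counting.** A formula of this depth has $(2W)^j$ leaves, each specified by a state and $K$ coefficients. It has at most $(2W)^j$ other coefficients. Also,

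$$(2W)^j\le(18C)^{1+\log T}\le18C\,T^{5+\log C}.$$

Consequently,

$$\ln|\mathcal G|\le r(2W)^j\big(\ln|S|+(K+1)\ln(B+1)\big)=O\big(rKC\,T^{5+\log C}(Tb+\log r)\big).$$

This is at most $b\,T^{\log C}\cdot\mathrm{poly}(T,K,C,1/\epsilon)$.
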